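# Skip Connections and the Spectrum of Convolutional Kernels at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide convolutional ReLU ResNets are described by their Gaussian process and neural tangent kernels. The known upper and lower bounds on the eigenvalues of these kernels differ by a power of the frequency, and their constants depend on the depth in an unspecified way. We determine the eigenvalue of every non-constant eigenfunction up to a factor that is independent of the frequency, the depth $L$ and the residual scale $\alpha$, provided that the effective depth $L\alpha^2/(1+\alpha^2)$ is bounded away from zero. It follows that (1) for $\alpha=1$, removing the skip connections changes each of these eigenvalues by a bounded factor, however deep the network is; (2) for $\alpha=L^{-1/2}$, single-pixel eigenvalues decay with a strictly larger exponent in the depth limit than at any finite depth.

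## 1 Introduction

Skip connections make it possible to train very deep convolutional networks. As the number of channels grows, training the last layer of such a network becomes regression with its Gaussian process kernel, ResCGPK, and training all layers becomes regression with its neural tangent kernel, ResCNTK (Lee et al., 2018; Jacot et al., 2018). Gradient descent then fits each eigenfunction in time inversely proportional to its eigenvalue.

For inputs with $d$ pixels, each lying on the sphere $\mathbb S^m$, the eigenvalues $\lambda_{\mathbf k}$ are indexed by frequency vectors $\mathbf k\in\mathbb N^d$. The main spectral theorem of Barzilai et al. (2023, Theorem 5.1) states that, inside the receptive field,

$$c_1\prod_{k_i>0}k_i^{-(m+3)}\le\lambda_{\mathbf k}\le c_2\prod_{k_i>0}k_i^{-(m+\nu/d)}.\tag{1}$$

Here and below, $\nu=3$ for ResCGPK and $\nu=1$ for ResCNTK. The exponents in (1) do not match. Moreover, the dependence on $L$ and $\alpha$ is hidden in $c_1$ and $c_2$, so (1) says nothing about growing depth, which is the setting skip connections were designed for.

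We resolve both issues. Our contributions are:

1. Matching upper and lower bounds on $\lambda_{\mathbf k}$ for both kernels, uniform in $\mathbf k\ne\mathbf 0$, $L$ and $\alpha$ when the effective depth is bounded below.
2. A sharper form of (1) with explicit dependence on $L$ and $\alpha$, and a depth-uniform comparison with networks that have no skip connections.
3. Closed forms for balanced frequencies and for the sorted spectrum. Their exponent changes at a frequency comparable to the effective depth.
4. A closed form for single-pixel frequencies, which shows that scaling down the residual branches changes the decay exponent at large depth.

All proofs appear in the Appendix.

## 2 Related Work

At fixed depth, the spectra of fully connected ReLU kernels on the sphere are well understood (Geifman et al., 2020; Chen & Xu, 2021; Bietti & Bach, 2021). Belfer et al. (2021) showed that skip connections do not change the decay exponent of the tangent kernel.

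For convolutional kernels, Geifman et al. (2022) obtained bounds of the form (1) without skip connections, and Barzilai et al. (2023) extended them to ResNets. These are the works closest to ours. We use the kernel formulas of the latter and, like both, reach the eigenvalues through Taylor coefficients, following Azevedo & Menegatto (2014). Cagnetta et al. (2023) derived high-frequency asymptotics for fixed-depth networks with non-overlapping patches. Xiao (2022) treated a high-dimensional limit. To our knowledge, no earlier two-sided eigenvalue estimate for these convolutional kernels is uniform in both frequency and depth.

Large depth has mostly been studied through kernel values. Hayou et al. (2019) and Huang et al. (2020) analyzed how deep ReLU kernels degenerate, and our Lemma B.2 is a multi-pixel version of scalar estimates used in that line of work. Hayou et al. (2021) showed that the scaling $\alpha=L^{-1/2}$ keeps fully connected residual kernels expressive. Di Lillo et al. (2024) studied the effect of depth on the spectra of fully connected random networks, and Basri et al. (2020) and Bordelon et al. (2020) observed numerically that depth flattens the tangent spectrum.

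Our intuition comes from Liang & Tran-Bach (2020), who interpreted compositional kernels, including residual ones, as generating functions of branching processes. We combine it with the classical principle that large values of heavy-tailed processes are caused by a few large jumps.

## 3 Preliminaries

Inputs have $d$ pixels and $C_0=m+1\ge2$ channels, and are uniformly distributed on the multi-sphere $(\mathbb S^m)^d$. Convolutions are cyclic, with odd filter size $q$, where $3\le q\le d$. We set

$$\beta=\frac{\alpha^2}{1+\alpha^2},\qquad T=\beta L,$$

and call $T$ the *effective depth*.

Fix any $T_0>0$. **Throughout, $L\ge2$, $0<\beta\le1$ and $T\ge T_0$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$, and those written $c$ or $C$, depend only on $m,d,q,T_0$.** This range includes every fixed network with $L\ge2$, as well as the scalings $\alpha=L^{-\gamma}$ with $0\le\gamma\le1/2$. For $\gamma\in(1/2,1]$ the kernels converge to a linear kernel (Barzilai et al., 2023, Theorem 6.1).

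### 3.1 Convolutional ResNet Kernels

We use the network of Barzilai et al. (2023, Section 3.1), with the standard normalization and the equivariant head. Each of its $L$ blocks adds to the residual stream $\alpha$ times a convolution–ReLU–convolution branch. The first convolution of the first block has size one.

Let $\mathbf t\in[-1,1]^d$ collect the pixelwise inner products of two inputs, and let

$$\kappa_1(z)=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{\pi},\qquad \kappa_0(z)=\kappa_1'(z)=1-\frac{\arccos z}{\pi}.$$

These functions act entrywise on vectors. Let $P$ be the $d\times d$ matrix that averages over centered cyclic windows of length $q$. Put $P_1=I$, and $P_l=P$ for $l\ge2$. Starting from $u^{(0)}=\theta^{(0)}=\mathbf t$, define $z^{(l)}=P_lu^{(l-1)}$, $\zeta^{(l)}=P_l\theta^{(l-1)}$ and

$$u^{(l)}=(1-\beta)u^{(l-1)}+\beta P\kappa_1(z^{(l)}),\tag{2}$$

$$\theta^{(l)}=(1-\beta)\theta^{(l-1)}+\beta P\big[2\kappa_1(z^{(l)})+\kappa_0(z^{(l)})\odot\zeta^{(l)}\big].\tag{3}$$

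The normalized ResCGPK is $u_1^{(L)}$, and the normalized ResCNTK is $\theta_1^{(L)}/(1+2T)$. The value $\beta=1$ corresponds to removing the skip connections.

To see this, divide the formulas in Theorems A.1 and 4.2 of Barzilai et al. (2023) by $(1+\alpha^2)^L/C_0$. They become $u^{(L)}_1$ and $u^{(L)}_1+\eta^{(L)}_1$, where $\eta^{(0)}=0$ and

$$\eta^{(l)}=J_l\eta^{(l-1)}+\beta P\big[\kappa_1(z^{(l)})+z^{(l)}\odot\kappa_0(z^{(l)})\big],\qquad J_l=(1-\beta)I+\beta P\,\mathrm{diag}(\kappa_0(z^{(l)}))P_l.$$

The sum $\theta=u+\eta$ satisfies (3). (The simplified display in their Theorem 4.1 places the inner average outside $\kappa_1$. We follow Theorem A.1, which is the recursion the network produces.)

### 3.2 Multi-dot Product Kernels

Both kernels are power series $\mathcal K(\mathbf t)=\sum_{\mathbf n}b_{\mathbf n}\mathbf t^{\mathbf n}$ with $b_{\mathbf n}\ge0$ and $\sum b_{\mathbf n}=1$. Their eigenfunctions are products of spherical harmonics of degrees $k_1,\dots,k_d$, with eigenvalues

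$$\lambda_{\mathbf k}=\sum_{\mathbf n}b_{\mathbf n}\prod_{i=1}^d\phi_{k_i}(n_i).\tag{4}$$

Here $\phi_k(n)$ is the degree-$k$ eigenvalue of the kernel $t^n$ on $\mathbb S^m$ (Geifman et al., 2022).

### 3.3 Path Weights

A *node* $a$ has a layer $l_a$ and a position $p_a\in[d]$. The nodes are the pixels $i$, in layer $0$; the ReLU *units* $v=(l,p)$, with $1\le l\le L$; and the output $o$, in layer $L+1$ at position $1$.

Let $A_l=(1-\beta)I+\beta PP_l$. For $l_a>l_b$, the weight of the paths from $a$ to $b$ is

$$\pi(a,b)=\big[E_a\,A_{l_a-1}\cdots A_{l_b+1}\,F_b\big]_{p_ap_b}.\tag{5}$$

Here $E_a=P_{l_a}$ and $F_b=P$ for units, while $E_o=I$, and $F_b=I$ for pixels. The weights $\pi(a,b)$ sum to one over the nodes $b$ of any lower layer.

Let $h(a,b)$ be the least number of intermediate layers in which a path from $a$ to $b$ must take the residual branch. If there is no path, then $\pi(a,b)=0$. Otherwise $h(a,b)\le d$, and Lemma B.1 gives

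$$\pi(a,b)\asymp\min\{1,\beta(l_a-l_b)\}^{h(a,b)}.\tag{6}$$

A path always exists when $l_a-l_b>d$. We say that a unit $v$ *sees* pixel $i$ if $\pi(v,i)>0$.

## 4 Spectral Decomposition

### 4.1 Matching Bounds

Fix any integer $\ell$ with $d+1\le\beta\ell\le2d+4$. For $\mathbf k\neq\mathbf 0$, let

$$\mathcal S_{\mathbf k}=\big\{\mathbf s\in\{1,\tfrac12,\tfrac14,\dots\}^d:\ s_i\le(1+k_i)^{-2}\text{ for all }i\big\}.$$

For a given $\mathbf s$, write

$$\sigma=\max_i\sqrt{s_i},\qquad y_v=\max_i\pi(v,i)s_i,\qquad L_{\mathbf s}=\min\{L,3\ell/\sigma\}.$$

**Definition 4.1.** A *unit tree* is a nonempty rooted tree whose vertices are labelled by units, with layers strictly decreasing away from the root. Trees are counted up to label-preserving isomorphism. We write $c(v)$ for the number of children of $v$, and $v^-$ for its parent, with $v^-=o$ for the root.

The set $\mathcal T_{\mathbf s}$ consists of the unit trees with at most $2d+1$ vertices, all in layers at most $L_{\mathbf s}$. A vertex $v$ *serves* pixel $i$ if $\pi(v,i)s_i\ge y_v/2$. A tree in $\mathcal T_{\mathbf s}$ is *admissible* if every pixel with $s_i<1$ is served by one of its vertices. Finally,

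$$w(\tau,\mathbf s)=\prod_{v\in\tau}\beta\,\pi(v^-,v)\,y_v^{3/2-c(v)},\qquad
W(\tau,\mathbf s)=\begin{cases}1&\text{for ResCGPK},\\[2pt] T^2+\dfrac1T\displaystyle\sum_{v\in\tau}\frac{1+\beta l_v}{y_v}&\text{for ResCNTK}.\end{cases}$$

**Theorem 4.1.** *For either kernel and every $\mathbf k\ne\mathbf 0$,*

$$\lambda_{\mathbf k}\asymp\Lambda_{\mathbf k}:=\sum_{\mathbf s\in\mathcal S_{\mathbf k}}\frac{\prod_i s_i^{m/2}}{(1+T\sigma)^3}\sum_{\tau\ \mathrm{admissible}}w(\tau,\mathbf s)\,W(\tau,\mathbf s).$$

*The implied constants do not depend on $\mathbf k$, $L$ or $\alpha$.*

By (6), every summand is an elementary expression in $\beta$, $T$, $\mathbf s$ and the layers of the vertices. The size of the trees does not grow with depth or frequency.

The formula can be read as follows. Recursion (2) describes particles that travel from the output to the input. In each layer a particle takes the residual branch with probability $\beta$, and there it splits into more than $n$ particles with probability of order $n^{-3/2}$. Frequency $k_i$ requires about $k_i^2$ particles to reach pixel $i$. An admissible tree records a few large splittings, of sizes $1/y_v$, that together deliver about $1/s_i$ particles to each pixel $i$ with $s_i<1$. The factor $(1+T\sigma)^{-3}$ accounts for the passage through the upper layers.

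### 4.2 Product Bounds and the Role of Skip Connections

Let $k_{\max}=1+\max_ik_i$.

**Corollary 4.2.** *Let $S=\{i:k_i>0\}\neq\emptyset$. If some unit $v$ in layer $L$ with $\pi(o,v)>0$ sees all of $S$, then*

$$T^{-\nu}\beta^{|S|}\prod_{i\in S}k_i^{-(m+3)}\ \lesssim\ \lambda_{\mathbf k}\ \lesssim\ T\,k_{\max}^{-\nu}\prod_{i\in S}k_i^{-m}.$$

*Otherwise $\lambda_{\mathbf k}=0$.*

Since $k_{\max}^{-\nu}\le\prod_{i\in S}k_i^{-\nu/d}$, this recovers (1) and shows how its constants depend on $L$ and $\alpha$. It also supplies a condition that the lower bound in (1) needs. When $d$ is large, no single unit sees both ends of the receptive field, and frequencies that involve both ends have eigenvalue zero.

Barzilai et al. (2023) observed that residual and plain networks obey the same bounds (1). Matching bounds let us compare the eigenvalues themselves.

**Corollary 4.3.** *If $\beta\le\beta'\le\min\{1,2\beta\}$, then at the same depth $\lambda_{\mathbf k}(\beta)\asymp\lambda_{\mathbf k}(\beta')$ for all $\mathbf k\ne\mathbf 0$. In particular, removing the skip connections from a network with $\alpha=1$ changes these eigenvalues by factors that are bounded above and below independently of $\mathbf k$ and $L$.*

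### 4.3 Extension to the Trace and GAP Heads

The trace kernel is the average of the equivariant kernel over the position of the output. The average of $\pi(o,v)$ over that position is $1/d$, so Theorem 4.1 holds for the trace kernel with $\pi(o,v)$ replaced by $1/d$. The global average pooling (GAP) kernel has the same eigenvalues on shift-invariant functions (Geifman et al., 2022, Theorem 3.7). The estimates of individual eigenvalues in the next section are shift invariant, and so apply to all three heads.

## 5 The Spectrum at Large Depths

In this section $L\ge2d+2$, so that the upper units see the whole input.

### 5.1 Frequency Bias

Let $\bar k=\prod_i(1+k_i)^{1/d}$ and

$$f(k)=\frac{T\,k^{1-md}}{(k+T)^{\nu+1}}.$$

**Corollary 5.1.** *If $md\ge5$, then for every $\mathbf k\ne\mathbf 0$,*

$$f(k_{\max})\ \lesssim\ \lambda_{\mathbf k}\ \lesssim\ f(\bar k)\,(\bar k/k_{\max})^{\nu}.$$

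*The $j$-th largest eigenvalue on mean-zero functions, counted with multiplicity, is $\asymp f(j^{1/(md)})$ for every $j\ge1$.*

When all $k_i\asymp k$, the two bounds match. For $k\ge T$ they equal $Tk^{-md-\nu}$ up to constants, so the factor $T$ in Corollary 4.2 is optimal. For $k\le T$ they give $T^{-\nu}k^{1-md}$. Below the effective depth, the two kernels therefore share one exponent, and it is smaller than either high-frequency exponent.

### 5.2 Locality Bias

Next we place the whole frequency in one pixel.

**Corollary 5.2.** *Let $d\ge q+7$ and $\mathbf k=k\mathbf e_i$, with $k\ge1$ and any $i\in[d]$. Then*

$$\lambda^{\mathrm{ResCGPK}}_{\mathbf k}\asymp\frac{\beta k^{-m-3}+k^{-mq-5}}{T^3},\qquad
\lambda^{\mathrm{ResCNTK}}_{\mathbf k}\asymp\Big(T^2+\frac{k^2}{T}\Big)\lambda^{\mathrm{ResCGPK}}_{\mathbf k}.$$

For the two common choices of $\alpha$, this gives:

| | ResCGPK | ResCNTK |
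|---|---|---|
| $\alpha=1$ | $L^{-3}k^{-m-3}$ | $L^{-1}k^{-m-3}+L^{-4}k^{-m-1}$ |
| $\alpha=L^{-1/2}$ | $L^{-1}k^{-m-3}+k^{-mq-5}$ | $L^{-1}k^{-m-1}+k^{-mq-3}$ |

With $\alpha=1$, the tangent kernel decays like the Gaussian process kernel up to frequency $L^{3/2}$. Its own exponent $m+1$ appears only beyond that point.

With $\alpha=L^{-1/2}$, the finite-depth exponents carry a factor $1/L$ and disappear as $L\to\infty$. The remaining exponents, $mq+5$ and $mq+3$, depend on the filter size. Both exceed $m+3$, so under this scaling the lower bound in (1) cannot hold with a depth-independent constant, although each fixed eigenvalue stays bounded away from zero.

## 6 Conclusion

We determined the order of the eigenvalues of ResCGPK and ResCNTK jointly in frequency, depth and residual scale. At $\alpha=1$, skip connections affect the spectrum only through bounded factors. Scaling the residual branches down with depth suppresses high frequencies that are concentrated in one pixel. Our constants depend on the number of pixels, and we did not treat vanishing effective depth. Both are natural directions for further work.

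# Appendix

Appendix A deduces the main theorem from an estimate on mixed derivatives of the kernel. Appendices B and C prove that estimate without using Appendix A. Appendix D proves the corollaries.

For a unit $v=(l,p)$, write $z_v=z^{(l)}_p$ and $\zeta_v=\zeta^{(l)}_p$. Given $\mathbf s$, put

$$S(\mathbf s)=\{i:s_i<1\},\qquad \rho=\min_i\sqrt{s_i},\qquad g_l=1+\beta l\sigma,\qquad g_a=g_{l_a}.$$

Extend $y$ to all nodes by $y_o=\max_i\pi(o,i)s_i$ and $y_i=s_i$, and let

$$Q(a,b)=\pi(a,b)\,y_b/y_a.$$

The following facts are immediate from the definitions and (6):

- Every unit satisfies $\rho^2/d\le y_v\le\sigma^2$, and $y_a\asymp\sigma^2$ whenever $l_a\ge\ell$.
- If $a$ is not a pixel, then $\max_iQ(a,i)=1$.
- We have $g_l\asymp1$ for $l\le L_{\mathbf s}$, and $\beta L_{\mathbf s}\asymp T/(1+T\sigma)$.

The integer $r$ always equals $r_0$ or $r_0+1$, where $r_0=(m+4)d+2$.

## A Spectral Decomposition

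### A.1 Proof of Theorem 4.1

For either normalized kernel $\mathcal K$, define

$$M_r(\mathbf s)=\Big(\prod_{i\in S(\mathbf s)}s_i^r\partial_{t_i}^r\Big)\mathcal K\,\Big|_{\mathbf t=\mathbf 1-\mathbf s},\qquad G_r(\mathbf k)=\sum_{\mathbf s\in\mathcal S_{\mathbf k}}M_r(\mathbf s)\prod_is_i^{m/2}.$$

Proposition C.4 shows that $G_r(\mathbf k)\asymp\Lambda_{\mathbf k}$ for both values of $r$. We use this to prove $\lambda_{\mathbf k}\asymp G_{r_0}(\mathbf k)$.

Expanding the power series gives $G_r(\mathbf k)=\sum_{\mathbf n}b_{\mathbf n}\prod_i\chi_r(k_i,n_i)$. Here $\chi_r(k,0)=\mathbb 1_{k=0}$, and $\chi_r(k,n)=0$ for $0<n<r$. For $n\ge r$,

$$\chi_r(k,n)=\sum_{s}s^{r+m/2}\frac{n!}{(n-r)!}(1-s)^{n-r}\asymp n^{-m/2}\min\Big\{1,\frac n{(1+k)^2}\Big\}^{r+m/2},\tag{7}$$

where $s$ runs over the powers of two not exceeding $\min\{\frac12,(1+k)^{-2}\}$. The estimate holds because $e^{-2sn}\le(1-s)^{n-r}\le2^re^{-sn}$, so the sum is comparable to its term at $s\asymp\min\{1/n,(1+k)^{-2}\}$. In particular, $G_r$ is finite.

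*Upper bound.* We have $\phi_k(0)=\chi_r(k,0)$. For $n\ge1$, Lemma A.1 and (7) give $\phi_k(n)\lesssim\chi_r(k,n+r)$. Add $r$ to each nonzero coordinate of $\mathbf n$. This map is injective, and by Lemma A.2 it decreases $b_{\mathbf n}$ by at most a constant factor. Hence (4) gives $\lambda_{\mathbf k}\lesssim G_r(\mathbf k)$.

*Lower bound.* Take $r=r_0$, and let $B$ be a positive integer. By (7), $\chi_{r+1}\lesssim\chi_r$ always, and $\chi_{r+1}(k,n)\lesssim\varepsilon\chi_r(k,n)$ if $0<n<\varepsilon(1+k)^2$. The terms of $G_{r+1}(B\mathbf k)$ that have $0<n_i<\varepsilon(1+Bk_i)^2$ for some $i$ therefore sum to at most

$$C\varepsilon\,G_r(B\mathbf k)\le C'\varepsilon\,G_{r+1}(B\mathbf k).$$

The inequality is Proposition C.4, so $C'$ does not depend on $B$. Choose $\varepsilon=1/(2C')$ and then $B=\lceil\varepsilon^{-1/2}\rceil$.

The remaining terms carry at least half of $G_{r+1}(B\mathbf k)$. In each nonzero remaining term, every coordinate satisfies either $n_i=k_i=0$ or $n_i\ge\max\{1,k_i^2\}$. Increase each nonzero $n_i$ by $0$ or $1$ to give it the parity of $k_i$, and call the result $\mathbf n'$. This map is at most $2^d$-to-one. By Lemmas A.1 and A.2,

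$$b_{\mathbf n'}\prod_i\phi_{k_i}(n_i')\gtrsim b_{\mathbf n}\prod_{n_i>0}n_i^{-m/2}\gtrsim b_{\mathbf n}\prod_i\chi_{r+1}(Bk_i,n_i).$$

Thus $\lambda_{\mathbf k}\gtrsim G_{r+1}(B\mathbf k)$. Since $B$ is now a constant, (7) gives $G_{r+1}(B\mathbf k)\asymp G_{r+1}(\mathbf k)\asymp\Lambda_{\mathbf k}$. ∎

### A.2 Monomials and Taylor Coefficients

**Lemma A.1.** *For $n\ge1$, $\phi_k(n)\lesssim n^{-m/2}e^{-ck^2/n}$. If also $n\ge k^2$ and $n-k$ is even, then $\phi_k(n)\gtrsim n^{-m/2}$.*

*Proof.* The Funk–Hecke and Rodrigues formulas (see Azevedo & Menegatto, 2014) give $\phi_k(n)=0$ unless $n-k$ is even and nonnegative. In that case, for the uniform probability measure,

$$\phi_k(n)=2^{-n}\binom n{(n-k)/2}\cdot\frac{\Gamma(\frac{m+1}2)\,\Gamma(\frac{n+k}2+1)}{\Gamma(\frac{n+k+m+1}2)}.$$

The second factor is $\asymp n^{-(m-1)/2}$. By the standard binomial estimates, the first factor is $\lesssim n^{-1/2}e^{-ck^2/n}$, and it is $\gtrsim n^{-1/2}$ when $k^2\le n$. ∎

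**Lemma A.2.** *For either kernel, $b_{\mathbf n}\lesssim b_{\mathbf n+\mathbf e_i}$ whenever $n_i\ge1$.*

*Proof.* Write $\preceq$ for coefficientwise comparison of power series. Choose a window of layers $(l_1,l_2]$ as follows:

- **Shallow case**, $L<2d+2$: take $l_1=L-1$ and $l_2=L$.
- **Deep case**, $L\ge2d+2$: take $l_1=\min\{\lfloor L/2\rfloor,\ell\}$ and $l_2=2l_1$.

In both cases $\beta l_1\asymp\beta(l_2-l_1)\asymp1$ and $l_2\le\min\{L,2\ell\}$.

Let $U$ be $u$ or $\theta$, and write (2) or (3) as $U^{(l)}=(1-\beta)U^{(l-1)}+\beta PH^{(l)}$. Since $\kappa_1(z)\succeq z/2$ and $\kappa_0\succeq1/2$, we have $PH^{(l)}\succeq\frac1{2q}U^{(l-1)}$. Unrolling the recursion gives

$$U^{(l_2)}=(1-\beta)^{l_2-l_1}U^{(l_1)}+V,\qquad V=\sum_{l=l_1+1}^{l_2}\beta(1-\beta)^{l_2-l}PH^{(l)}.$$

Using $U^{(l-1)}\succeq(1-\beta)^{l-l_1}U^{(l_1)}$, we get $V\succeq\frac{\beta(l_2-l_1)}{2q}(1-\beta)^{l_2-l_1}U^{(l_1)}$. Hence $V\preceq U^{(l_2)}\preceq CV$.

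Let $v$ be a unit in the window. If $v$ does not see $i$, then $H_v$ does not depend on $t_i$. Suppose that $v$ sees $i$. Since $\kappa_1\ge1/\pi$ on $[0,1]$, the constant term of $z_v$ is at least $(1-(1-\beta)^{l_1})/\pi\gtrsim1$. By Lemma B.2(b) at $\mathbf s=\mathbf 1$ and (6), the coefficient of $t_i$ in $z_v$ is $\asymp\pi(v,i)\asymp1$. Therefore $t_i\preceq Cz_v$ and $t_i\preceq Cz_v^2$.

The identity $\kappa_1''(z)=\frac1\pi(1-z^2)^{-1/2}$ shows that each nonzero Taylor coefficient of $\kappa_0$ or $\kappa_1$ is at most a constant times one of the next two coefficients. It follows that $t_i\kappa_j(z_v)\preceq C\kappa_j(z_v)$ for $j=0,1$, and so $t_iH_v\preceq CH_v$.

In the shallow case the kernel is a multiple of $U_1^{(l_2)}$, and only units that see $i$ contribute to coefficients with $n_i\ge1$. This proves the claim.

In the deep case every unit in the window sees every pixel, so $t_iU^{(l_2)}_p\preceq CU^{(l_2)}_p$ for all $p$. The non-constant parts of $u_p^{(l_2)}$ and $\theta_p^{(l_2)}$ satisfy the same inequality, because a multiple of $t_i$ has no constant term. The kernel is a power series in these non-constant parts, with nonnegative coefficients. The inequality $t_iF\preceq CF$ is preserved, with the same $C$, under sums and under multiplication by any series with nonnegative coefficients. It therefore holds for $F=\mathcal K-\mathcal K(\mathbf 0)$. ∎

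## B Depth-Uniform Estimates for the Recursion

Let $A_l'=(1-\beta)I+\frac\beta2PP_l$. For nonnegative numbers $\omega_1,\dots,\omega_L$, let $\|\omega\|=\max_l\omega_l+\beta\sum_l\omega_l$.

**Lemma B.1.**

*(a) Estimate (6) holds. A product of at least $\ell$ consecutive matrices $A_l$ has all entries $\asymp1$.*

*(b) A product of at most $\ell$ consecutive matrices $A_l'$ is entrywise comparable to the corresponding product of the $A_l$.*

*(c) With sums over units in the layers where the summands are defined,*

$$\sum_v\beta\omega_{l_v}Q(a,v)Q(v,b)\lesssim\|\omega\|\,Q(a,b),\qquad\sum_v\beta\omega_{l_v}Q(a,v)\lesssim\|\omega\|.$$

*Proof.* Consider a product of $n$ consecutive matrices $A_l$, with or without the end factors in (5). It equals $\mathbb E[P^X]$, where $X=e+\sum_l e_l\xi_l$. The $\xi_l$ are independent Bernoulli$(\beta)$ variables, $e_1=1$, $e_l=2$ for $l\ge2$, and $e$ counts the end factors equal to $P$.

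Fix an entry $(p,p')$. There is $h_0\le d$ such that $[P^j]_{pp'}>0$ exactly when $j\ge h_0$. For $j\le d$, positive entries of $P^j$ are at least $q^{-d}$. The smallest entry of $P^j$ is nondecreasing in $j$, so the same bound holds for $j>d$. Our entry is therefore $\asymp\mathbb P(\mathcal E)$, where $\mathcal E=\{X\ge h_0\}$. If $\mathbb P(\mathcal E)=0$, all quantities being compared vanish, so assume otherwise.

(a) Let $h\le d$ be the least number of successes compatible with $\mathcal E$. The case $h=0$ is trivial. For $h\ge1$, a union bound gives $\mathbb P(\mathcal E)\le\min\{1,\beta n\}^h$. If $h=n$, then $\mathbb P(\mathcal E)=\beta^n$, which is of the same order. If $h<n$, any $h$ successes in layers $l\ge2$ suffice. Split those layers into $h$ groups of size $\asymp n$ and ask for a success in each group. This gives the matching lower bound. For $n\ge\ell$ the event $\mathcal E$ is possible and $\beta n\ge1$, so the entry is $\asymp1$.

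(b) Reveal the $\xi_l$ one at a time until $\mathcal E$ is guaranteed. At most $d$ successes have occurred by then, and the unrevealed variables are still independent Bernoulli$(\beta)$. Hence

$$\mathbb E\Big[\sum_l\xi_l\,\Big|\,\mathcal E\Big]\le d+\beta n.\tag{8}$$

The product of the $A_l'$ equals $\mathbb E[2^{-\sum\xi_l}P^X]$. By Jensen's inequality its entry is $\gtrsim2^{-d-\beta n}\,\mathbb P(\mathcal E)$, and $\beta n\le2d+4$. The reverse bound follows from $A_l'\le A_l$.

(c) For an intermediate layer $l$,

$$\sum_{v:\,l_v=l}\beta\pi(a,v)\pi(v,b)=\mathbb E[\xi_lP^X]_{p_ap_b}\asymp\mathbb P(\xi_l=1\mid\mathcal E)\,\pi(a,b).$$

Suppose there are $n'\ge1$ intermediate layers with $l\ge2$. By symmetry and (8), each of them has conditional probability at most $d/n'+2\beta$. For $l=1$ we use the bound $1$. Multiplying by $\omega_ly_b/y_a$ and summing over $l$ proves the first inequality. Summing it over pixels $b$ proves the second, since $\sum_iQ(\cdot,i)\in[1,d]$. ∎

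From now on, evaluate the recursion at $\mathbf t=\mathbf 1-\mathbf s$. Define $D(a,b)$ as in (5), with $J_l$ in place of $A_l$. By the chain rule, $D(v,i)=\partial z_v/\partial t_i$.

**Lemma B.2.** *Uniformly in $\mathbf s\in(0,1]^d$:*

*(a) $1-z_v\asymp y_v/g_v^2$ and $z_v\ge\sum_i\pi(v,i)(1-s_i)$.*

*(b) $D(a,b)\asymp\pi(a,b)\,(g_b/g_a)^3$.*

*(c) $z_v+\beta(l_v-1)\lesssim\zeta_v\lesssim1+\beta l_v$.*

*Proof.* Put $x^{(l)}=\mathbf 1-u^{(l)}\in(0,1]^d$ and $\psi(x)=\kappa_1(1-x)-1+x$. Then $x^{(0)}=\mathbf s$ and

$$x^{(l)}=A_lx^{(l-1)}-\beta P\psi(P_lx^{(l-1)}).\tag{9}$$

On $[0,1]$ we have $\psi(0)=0$ and $\psi'(x)=1-\kappa_0(1-x)=\frac1\pi\arccos(1-x)\in[0,\frac12]$. Consequently,

$$A_l'x^{(l-1)}\le x^{(l)}\le A_lx^{(l-1)},\qquad A_l'\le J_l\le A_l.\tag{10}$$

Also $\psi(x)\asymp x^{3/2}$. With $c_*=2\sqrt2/(3\pi)$,

$$\psi(x)=c_*x^{3/2}+O(x^{5/2}),\qquad\psi'(x)=\tfrac32c_*x^{1/2}+O(x^{3/2}).\tag{11}$$

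*The mean.* Let $\bar x_l$ be the mean of the entries of $x^{(l)}$. By (9), $\bar x_l=(1-\beta\gamma_l)\bar x_{l-1}$, where $\gamma_l$ is the mean of $\psi(P_lx^{(l-1)})$ divided by $\bar x_{l-1}$. We have $\gamma_l\le\frac12$ and $\gamma_l\asymp\bar x_{l-1}^{1/2}$. Hence $\bar x_l^{-1/2}-\bar x_{l-1}^{-1/2}\asymp\beta$. Since $\bar x_0\asymp\sigma^2$,

$$\bar x_l\asymp\sigma^2/g_l^2.\tag{12}$$

*Part (a).* The upper bound in (10) gives $1-z_v\le\sum_i\pi(v,i)s_i$, which is the second claim. For $l_v\le\ell+1$, the first claim follows from (10) and Lemma B.1(b), since $g_v\asymp1$. For $l\ge\ell$, applying (10) over the last $\ell$ layers shows that each entry of $x^{(l)}$ is $\gtrsim\bar x_{l-\ell}\ge\bar x_l$. Each entry is also at most $d\bar x_l$. Together with (12) and $y_v\asymp\sigma^2$, this covers $l_v>\ell+1$.

*Deviation from the mean.* Let $\Delta_l=\|x^{(l)}-\bar x_l\mathbf 1\|_2$. The matrix $P$ is symmetric, stochastic and irreducible, with positive diagonal. So $A_l$ has norm at most $1-c\beta$ on $\mathbf 1^\perp$, and (9) gives

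$$\Delta_l\le(1-c\beta)\Delta_{l-1}+C\beta\bar x_{l-1}^{3/2}.$$

Iterate this inequality, using (12) and $g_l/g_j\le1+\beta(l-j)$ for $j\le l$. The result is $\Delta_l\lesssim e^{-c\beta l}\sigma^2+\bar x_l^{3/2}$. It follows that

$$\epsilon_l:=\Delta_{l-1}\bar x_{l-1}^{-1/2}+\bar x_{l-1}\lesssim e^{-c\beta l}(1+\beta l)+\sigma^2g_l^{-2},\qquad\text{so}\qquad\sum_l\beta\epsilon_l\lesssim1.$$

*Part (b).* Every entry $\xi$ of $P_lx^{(l-1)}$ satisfies $|\xi-\bar x_{l-1}|\le\Delta_{l-1}$ and $\xi\le d\bar x_{l-1}$. By (11),

$$\psi'(\xi)=\tfrac32c_*\bar x_{l-1}^{1/2}+O(\epsilon_l),\qquad\gamma_l=c_*\bar x_{l-1}^{1/2}+O(\epsilon_l).$$

Each row sum of $J_l$ is therefore $1-\frac32\beta\gamma_l+O(\beta\epsilon_l)=(1-\beta\gamma_l)^{3/2}+O(\beta\epsilon_l)$. Both the row sum and $(1-\beta\gamma_l)^{3/2}$ are at least $1/3$, so the row sum equals $(\bar x_l/\bar x_{l-1})^{3/2}e^{O(\beta\epsilon_l)}$. The errors are summable. Thus all row sums of $J_l\cdots J_{j+1}$ are $\asymp(\bar x_l/\bar x_j)^{3/2}\asymp(g_j/g_l)^3$.

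We claim that, entrywise,

$$J_l\cdots J_{j+1}\asymp(g_j/g_l)^3A_l\cdots A_{j+1}.$$

If $l-j\le\ell$, this follows from (10), Lemma B.1(b) and $g_j\asymp g_l$. If $l-j>\ell$, the product of the rightmost $\ell$ factors has all entries $\asymp1$. Each entry of the whole product is then comparable to a row sum of $J_l\cdots J_{j+\ell+1}$, hence to $(g_j/g_l)^3$. The entries of $A_l\cdots A_{j+1}$ are $\asymp1$, so the claim holds. Multiplying by the end factors proves (b).

*Part (c).* We have $u^{(l)}\le\theta^{(l)}\le(1+2\beta l)\mathbf 1$. This gives the upper bound and $\zeta_v\ge z_v$. Equation (3) can be written $\theta^{(l)}=J_l\theta^{(l-1)}+2\beta P\kappa_1(z^{(l)})$. Unrolling it and using (b), we obtain

$$\zeta_v\ge2\beta\sum_{v':\,l_{v'}<l_v}D(v,v')\kappa_1(z_{v'})\gtrsim\beta\sum_{l_v/2\le j<l_v}(g_j/g_v)^3\gtrsim\beta(l_v-1).\qquad∎$$

## C Mixed Derivatives as Sums over Trees

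For a unit tree $\tau$ and $\mathbf s\ne\mathbf 1$, put

$$\delta(\tau,\mathbf s)=\min_{i\in S(\mathbf s)}\max_{v\in\tau}Q(v,i)\in[0,1].$$

A tree in $\mathcal T_{\mathbf s}$ is admissible exactly when $\delta\ge\frac12$. Collecting powers of $y$ shows that

$$w(\tau,\mathbf s)=y_o\prod_{v\in\tau}\beta\sqrt{y_v}\,Q(v^-,v).\tag{13}$$

We regard the pair formed by $o$ and the root as an edge.

### C.1 Two Lemmas on Trees

Say that $\tau$ *reduces to* $\tau'$ if $\tau'$ is the tree induced on a nonempty set of vertices of $\tau$ that is closed under taking lowest common ancestors.

**Lemma C.1.** *Fix $\tau'$. The sum of $w(\tau,\mathbf s)$ over unit trees $\tau$ that reduce to $\tau'$, have at most $rd$ vertices, and lie in layers at most $L_{\mathbf s}$, is $\lesssim w(\tau',\mathbf s)$.*

*Proof.* Such a tree arises from $\tau'$ by boundedly many steps, each of which subdivides an edge or attaches a childless vertex. Use (13), $\sqrt{y_v}\le\sigma$, and Lemma B.1(c) with $\omega_l=\sigma\mathbb 1_{l\le L_{\mathbf s}}$. Since $\|\omega\|\lesssim1$, summing over the label of a new vertex multiplies the weight by at most a constant. ∎

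**Lemma C.2.** *We have*

$$\Lambda_{\mathbf k}\asymp\sum_{\mathbf s\in\mathcal S_{\mathbf k}}g_L^{-3}\prod_is_i^{m/2}\sum_{\tau\in\mathcal T_{\mathbf s}}\delta(\tau,\mathbf s)^r\,w(\tau,\mathbf s)\,W(\tau,\mathbf s).\tag{14}$$

*Proof.* The bound $\lesssim$ is clear. For the converse, take a pair $(\tau,\mathbf s)$ with $\delta>0$, and let $R$ be the power of two in $[1/\delta,2/\delta)$. Put

$$N_i=R\max_{v\in\tau}\frac{\pi(v,i)}{y_v}.$$

Let $s_i'$ be the largest power of two not exceeding $\min\{1,1/N_i\}$, with $1/0=\infty$. We have $N_i\le R/s_i$ for all $i$, and $N_i\ge1/s_i$ for $i\in S(\mathbf s)$. Hence $\mathbf s/R\le\mathbf s'\le\mathbf s$. In particular, $\mathbf s'\in\mathcal S_{\mathbf k}$ and $\tau\in\mathcal T_{\mathbf s'}$.

For $v\in\tau$ we have $\pi(v,i)s_i'\le y_v/R$ for every $i$. Together with $\mathbf s'\ge\mathbf s/R$, this gives $y_v'=y_v/R$. If $s_i'<1$, then $s_i'>1/(2N_i)$, so the vertex attaining the maximum in $N_i$ serves $i$ at $\mathbf s'$. Thus $\tau$ is admissible for $\mathbf s'$.

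Passing from $\mathbf s$ to $\mathbf s'$ multiplies $w$ by $R^{-|\tau|/2-1}\ge R^{-d-3/2}$, and multiplies $\prod s_i^{m/2}$ by at least $R^{-md/2}$. It does not decrease $W$ or $g_L^{-3}$. Given $\mathbf s'$ and $R=2^j$, there are at most $(1+j)^d$ choices of $\mathbf s$. Since $\delta^r\le(2/R)^r$, the right side of (14) is

$$\lesssim\Lambda_{\mathbf k}\sum_{j\ge0}(1+j)^d\,2^{-j(r-d-3/2-md/2)}\lesssim\Lambda_{\mathbf k}.\qquad∎$$

### C.2 The Derivative Expansion

Let $\mathcal I$ be a list containing $r$ distinguishable copies of each pixel in $S(\mathbf s)$. Write $\partial^{\mathcal I}$ for the corresponding mixed derivative, and $\mathbf s^{\mathcal I}=\prod_{i\in S(\mathbf s)}s_i^r$.

A *derivative tree* is a unit tree with the elements of $\mathcal I$ attached as leaves, such that each unit vertex $v$ has $j_v\ge2$ children, leaves included. Its *value* is

$$\prod_{\text{edges }(a,b)}D(a,b)\ \prod_v\beta\kappa_1^{(j_v)}(z_v).$$

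A *starred tree* has one distinguished unit vertex, for which $j_v\ge1$ suffices. In its value, the factor $\kappa_1^{(j_v)}(z_v)$ of that vertex is replaced by $2\kappa_1^{(j_v)}(z_v)+\zeta_v\kappa_1^{(j_v+1)}(z_v)$. Both kinds of tree have at most $rd$ unit vertices.

**Lemma C.3.** *The derivative $\partial^{\mathcal I}u_1^{(L)}$ is the sum of the values of all derivative trees. The derivative $\partial^{\mathcal I}\theta_1^{(L)}$ equals $|\mathcal I|\,\partial^{\mathcal I}u_1^{(L)}$ plus the sum of the values of all starred trees. A derivative tree with underlying unit tree $\tau$ satisfies*

$$\mathbf s^{\mathcal I}\cdot\mathrm{value}\ \lesssim\ g_L^{-3}\,w(\tau,\mathbf s)\prod_{v\in\tau}g_v^{-j_v}\prod_{\text{leaf edges }(v,i)}Q(v,i).\tag{15}$$

*For a tree starred at $v$, the same bound holds with the extra factor $(1+\beta l_v)g_v^2/y_v$. If all unit vertices have $j_v\ge2$ and $z_v\ge1/(2d)$, these bounds are two-sided.*

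*Proof.* Let $\mathcal B$ range over the partitions of $\mathcal I$, and abbreviate $z=z^{(l)}$, $\zeta=\zeta^{(l)}$. With entrywise products, Faà di Bruno's formula gives

$$\partial^{\mathcal I}u^{(l)}=J_l\partial^{\mathcal I}u^{(l-1)}+\beta P\sum_{|\mathcal B|\ge2}\kappa_1^{(|\mathcal B|)}(z)\prod_{B\in\mathcal B}\partial^Bz,$$

$$\begin{aligned}\partial^{\mathcal I}\theta^{(l)}=J_l\partial^{\mathcal I}\theta^{(l-1)}&+\beta P\sum_{|\mathcal B|\ge2}\kappa_1^{(|\mathcal B|)}(z)\sum_{B\in\mathcal B}\partial^B\zeta\prod_{B'\ne B}\partial^{B'}z\\&+\beta P\sum_{|\mathcal B|\ge1}\big[2\kappa_1^{(|\mathcal B|)}(z)+\zeta\,\kappa_1^{(|\mathcal B|+1)}(z)\big]\prod_{B\in\mathcal B}\partial^Bz.\end{aligned}$$

The same identities hold for every nonempty sublist of $\mathcal I$. Unrolling the first one produces the derivative trees. In the second, follow the unique factor that contains a derivative of $\theta$. It ends either in the last sum, which creates a starred vertex, or at one of the $|\mathcal I|$ leaves, where $\theta^{(0)}=u^{(0)}$. This proves both expansions.

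From $\kappa_1''(z)=\frac1\pi(1-z^2)^{-1/2}$ we get, for $2\le j\le rd+1$, that $0\le\kappa_1^{(j)}(z)\lesssim(1-z)^{3/2-j}$ on $[0,1)$. The reverse bound holds on $[\frac1{2d},1)$. Also $\kappa_1'\le1\le(1-z)^{-1/2}$. Now substitute Lemma B.2. The exponent of $g_v$ is $3-3j_v$ from the adjacent edges and $2j_v-3$ from the vertex, for a total of $-j_v$. The output contributes $g_{L+1}^{-3}\asymp g_L^{-3}$, and the remaining factors are $w$ and the leaf factors $Q(v,i)$. At a starred vertex the bound $(1-z_v)^{3/2-j_v}$ becomes $(1+\beta l_v)(1-z_v)^{1/2-j_v}$, which gives the extra factor. When $z_v\ge1/(2d)$, Lemma B.2(c) gives $\zeta_v\asymp1+\beta l_v$, so this step is two-sided as well. ∎

**Proposition C.4.** *For both kernels, all $\mathbf k\ne\mathbf 0$ and $r\in\{r_0,r_0+1\}$, we have $G_r(\mathbf k)\asymp\Lambda_{\mathbf k}$.*

*Proof of the upper bound.* By Lemma C.2 it suffices to show that

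$$M_r(\mathbf s)\lesssim g_L^{-3}\sum_{\tau\in\mathcal T_{\mathbf s}}\delta^rwW.\tag{16}$$

*Step 1: remove the leaves.* Every leaf factor in (15) is at most $1$. The $r$ leaves of a pixel that attains the minimum in $\delta$ contribute at most $\delta^r$. There are boundedly many ways to attach the leaves, so

$$M_r(\mathbf s)\lesssim g_L^{-3}\sum_\tau\delta^r\,w\,\widetilde W\prod_{v\in\tau}g_v^{-2}.\tag{17}$$

The sum is over unit trees with at most $rd$ vertices. For ResCGPK, $\widetilde W=1$. For ResCNTK, $\widetilde W=T^{-1}\sum_v(1+\beta l_v)g_v^3/y_v$, where the third power of $g_v$ allows for a starred vertex with one child. If $\tau$ lies in layers at most $L_{\mathbf s}$, its summand is $\lesssim\delta^rwW$.

*Step 2: remove the high layers.* Consider the trees in (17) that have a vertex above layer $L_{\mathbf s}$. They exist only if $L_{\mathbf s}=3\ell/\sigma<L$, and then $T\sigma\ge1$. Call the vertices above layer $\ell$ the *crown*. They form a subtree that contains the root. Fix the labelled forest below the crown, which may be empty.

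We replace the crown by a single unit $v'$ in a layer in $(2\ell,L_{\mathbf s}]$. Let $a$ be a crown vertex and $b$ a unit or pixel with $l_b\le\ell$. By (6),

$$Q(a,b)\lesssim y_b/\sigma^2\asymp Q(v',b).$$

Up to constants, the replacement therefore does not decrease $\delta$ or the factors in (13) of the edges that leave the crown.

Next sum $\prod_{v\in\text{crown}}\beta\sqrt{y_v}\,g_v^{-2}Q(v^-,v)$ over the labels of the crown, starting from its lowest vertices. Lemma B.1(c) applies with $\omega_l=\sigma g_l^{-2}$, for which $\|\omega\|\le2$. There are boundedly many shapes of the crown and attachments of the forest, so the sum is $\lesssim1$.

If one crown vertex carries the extra factor $(1+\beta l_v)g_v^3/y_v$ from $\widetilde W$, use $\omega_l=(1+\beta l)g_l/\sigma\lesssim T^2$ for that vertex. The sum is then $\lesssim T^3$. After division by $T$, this is bounded by a constant times the term $T^2$ of $W$. The terms of $\widetilde W$ that belong to the forest are bounded by a constant times the corresponding terms of $W$.

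On the other hand,

$$\sum_{v'}\beta\sqrt{y_{v'}}\,Q(o,v')\asymp\beta\sigma\big(\lfloor3\ell/\sigma\rfloor-2\ell\big)\gtrsim1.$$

So the trees with the given forest contribute to (17) at most a constant times the sum of $\delta^rwW$ over their replacements. This proves (16) with $rd$ in place of $2d+1$ as the bound on the number of vertices.

*Step 3: prune.* For each $i\in S(\mathbf s)$, mark a vertex that maximizes $Q(v,i)$. Also mark a vertex that maximizes $(1+\beta l_v)/y_v$. Adding lowest common ancestors gives at most $2(d+1)-1$ vertices. The induced tree lies in $\mathcal T_{\mathbf s}$, has the same $\delta$, and has comparable $W$. Lemma C.1 now gives (16).

*Proof of the lower bound.* Let $\mathbf s\in\mathcal S_{\mathbf k}$ and let $\tau$ be admissible. Obtain $\mathbf s'$ by changing $s_i$ from $1$ to $\frac12$ at every served pixel with $s_i=1$. Then $\mathbf s'\in\mathcal S_{\mathbf k}$, and $S(\mathbf s')$ is the set of pixels served at $\mathbf s$. All the quantities $y,\sigma,Q,w,W$ change by bounded factors.

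For $v\in\tau$, choose $i$ maximizing $\pi(v,i)$, so that $\pi(v,i)\ge1/d$. If $s_i=1$, then $v$ serves $i$. Hence $s_i'\le\frac12$ in all cases, and Lemma B.2(a) gives $z_v\ge1/(2d)$ at $\mathbf s'$.

Attach to each vertex two copies of a pixel that it serves. This is possible because every vertex serves some pixel and $r\ge2(2d+1)$. Attach the remaining copies of each pixel in $S(\mathbf s')$ to a vertex that serves it. The result is a derivative tree at $\mathbf s'$ in which all leaf factors and all $g_v$ are $\asymp1$. By the two-sided form of (15), it contributes $\gtrsim g_L^{-3}w(\tau,\mathbf s)$ to $M_r(\mathbf s')$ for ResCGPK.

The derivative tree determines $\tau$, and each $\mathbf s'$ arises from at most $2^d$ vectors $\mathbf s$. Summing proves $G_r\gtrsim\Lambda_{\mathbf k}$ for ResCGPK. Starring each vertex in turn proves the part of the ResCNTK bound that comes from the term $T^{-1}\sum_v(1+\beta l_v)/y_v$ of $W$.

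For the term $T^2$, it remains to show that

$$\partial^{\mathcal I}\theta_1^{(L)}\gtrsim T^3\,\partial^{\mathcal I}u_1^{(L)}.\tag{18}$$

If $L\le4rd$, then $T\lesssim1$ and (18) follows from Lemma C.3. Otherwise, take any derivative tree and consider the path from $o$ to the first element of $\mathcal I$. For all but at most $rd$ layers $l\in[2,L]$, an edge $(a,b)$ of this path has $l_b<l<l_a$.

Subdivide that edge by a starred vertex $v$ in layer $l$, and sum over the position of $v$. This replaces the factor $J_l$ in $D(a,b)$ by $\beta P\,\mathrm{diag}\big(2\kappa_1'(z_v)+\zeta_v\kappa_1''(z_v)\big)P$. By Lemma B.2,

$$\zeta_v\kappa_1''(z_v)\gtrsim\beta l\cdot g_l/\sigma\ge(\beta l)^2.$$

Since $J_l\le A_l\le qP^2$, the value of the tree is multiplied by at least $c\beta(\beta l)^2$. The sum of these factors over the available layers is $\gtrsim T^3$. Suppressing the starred vertex recovers the original tree, so no starred tree is counted twice. This proves (18). ∎

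## D Proofs of the Corollaries

We first derive a common upper bound. Let $\Pi(\mathbf s)=g_L^{-3}\sum_{\tau\text{ admissible}}wW$. Treating vertices above and below layer $\ell$ separately gives $W\lesssim\overline W$, where

$$\overline W=1\ \text{ for ResCGPK},\qquad\overline W=T^2+\sigma^{-2}+T^{-1}\rho^{-2}\ \text{ for ResCNTK}.$$

An admissible tree has a vertex $v$ that serves a pixel with $s_i=\rho^2$, and this vertex has $y_v\le2\rho^2$. Reducing the tree to that single vertex by Lemma C.1 gives

$$\Pi(\mathbf s)\lesssim\frac{\overline W\rho^3}{(1+T\sigma)^3}\sum_{v:\,l_v\le L_{\mathbf s}}\beta\,\mathbb 1_{y_v\le2\rho^2}.\tag{19}$$

The sum is $\lesssim T/(1+T\sigma)$. For ResCNTK, $\overline W\rho^2\lesssim(1+T\sigma)^2$. For both kernels we conclude that

$$\Pi(\mathbf s)\lesssim\frac{T\rho^\nu}{(1+T\sigma)^{\nu+1}}.\tag{20}$$

### D.1 Proof of Corollary 4.2

The upper bound follows from (20), $\rho\le1/k_{\max}$, and summation of geometric series.

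By (2) and (3), the kernel is a sum of functions, each depending only on the pixels seen by one unit $v$ in layer $L$ with $\pi(o,v)>0$. The skip term is covered by $v=(L,1)$. If no such unit sees all of $S$, then $b_{\mathbf n}=0$ for all $\mathbf n\ge\mathbf k$, and $\lambda_{\mathbf k}=0$.

Otherwise, take the largest $\mathbf s\in\mathcal S_{\mathbf k}$, and consider trees with a root $v$ whose children are the units $(1,i)$, $i\in S$. In the shallow case of Lemma A.2, let $v$ be the given unit. In the deep case, let $v$ range over all units in the window $(l_1,l_2]$. These trees are admissible, and $\sum_v\beta\pi(o,v)\asymp1$.

Since $A_1\le qP$, we have $\pi(v,(1,i))\ge\pi(v,i)/q\gtrsim1$. Also $y_v^{3/2-|S|}\gtrsim1$. This is clear for $|S|\ge2$. For $|S|=1$, the unit $v$ sees a pixel outside $S$ with weight $\asymp1$, so $y_v\asymp1$. The weights $w$ therefore sum to $\gtrsim\beta^{|S|}\prod_{i\in S}s_i^{3/2}$. Finally, $g_L^{-3}W\gtrsim T^{-\nu}$. ∎

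### D.2 Proof of Corollary 4.3

The integer $\ell=\lceil(d+1)/\beta\rceil$ is allowed for both $\beta$ and $\beta'$, so the sets $\mathcal T_{\mathbf s}$ coincide. By (6), the path weights for the two parameters are comparable. Hence so are all the summands in (14). The last claim is the case $\beta=\frac12$, $\beta'=1$. ∎

### D.3 Proof of Corollary 5.1

*Upper bound.* Let $\bar\sigma=\prod_is_i^{1/(2d)}$, so that $\bar\sigma\le\min\{\sigma,1/\bar k\}$. Then $\bar\sigma/(1+T\sigma)\le1/(\bar k+T)$. By (20),

$$\Lambda_{\mathbf k}\lesssim\frac{Tk_{\max}^{-\nu}}{(\bar k+T)^{\nu+1}}\sum_{\mathbf s\in\mathcal S_{\mathbf k}}\bar\sigma^{md-\nu-1}\lesssim f(\bar k)(\bar k/k_{\max})^\nu.$$

The series converges because $md>\nu+1$.

*Lower bound.* In (14), take $\mathbf s=\sigma^2\mathbf 1$ with $\sigma\asymp1/k_{\max}$, and take the one-vertex trees in layers $(L_{\mathbf s}/2,L_{\mathbf s}]$. These units have $\pi(v,i)\asymp1$ for every $i$, so $\delta\asymp1$. Their weights $w$ sum to $\asymp\beta L_{\mathbf s}\sigma^3\asymp T\sigma^3/(1+T\sigma)$. For ResCNTK,

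$$W\asymp T^2+\frac1{\sigma^2(1+T\sigma)}\asymp\frac{(1+T\sigma)^2}{\sigma^2}.$$

In both cases the contribution is $\asymp T\sigma^{md+\nu}/(1+T\sigma)^{\nu+1}\asymp f(k_{\max})$.

*Sorted eigenvalues.* The function $f$ is decreasing, and $-k f'(k)/f(k)\in[md-1,md+\nu]$. For $k\ge2$, there are $\asymp k^{md}$ non-constant eigenfunctions with $k_{\max}\le k$. Each has eigenvalue $\gtrsim f(k)$, which gives the lower bound.

For the upper bound, group the frequencies into boxes in which each $1+k_i$ lies in a dyadic interval. At most $C(1+h)^d$ boxes have $\bar k\asymp2^n$ and $k_{\max}/\bar k\asymp2^h$, and each of them holds $\asymp2^{nmd}$ eigenfunctions. If such a box contains an eigenvalue of at least $f(k)$, then $f(\bar k)\gtrsim2^hf(k)$. This forces $2^n\lesssim k2^{-h/(md+\nu)}$. Summing over $n,h\ge0$ shows that at most $Ck^{md}$ eigenvalues reach $f(k)$, for every $k\ge1$. All eigenvalues on mean-zero functions are also $\lesssim f(1)$, which covers bounded $j$. ∎

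### D.4 Proof of Corollary 5.2

Let $\widehat W(\rho)=1$ for ResCGPK and $\widehat W(\rho)=T^2+T^{-1}\rho^{-2}$ for ResCNTK. We must show that

$$\Lambda_{k\mathbf e_i}\asymp T^{-3}\,\widehat W(1/k)\,\big(\beta k^{-m-3}+k^{-mq-5}\big).$$

*Upper bound.* In (19) we have $\overline W(1+T\sigma)^{-3}\lesssim T^{-3}\sigma^{-3}\widehat W(\rho)$. Fix $\rho$, $\sigma$ and a unit $v$ in layer $l\le L_{\mathbf s}$. The condition $y_v\le2\rho^2$ forces $s_j\le\min\{\sigma^2,2\rho^2/\pi(v,j)\}$ for every $j$. The sum of $\prod_js_j^{m/2}$ over such $\mathbf s$ is at most a constant times

$$Z_v=\prod_j\min\{\sigma^2,\rho^2/\pi(v,j)\}^{m/2}.$$

For $l\le2$, we use one pixel with $\pi(v,j)\ge1/d$ and get $Z_v\lesssim\rho^m\sigma^{m(d-1)}$.

For $l\ge3$, the $q$ pixels nearest to $v$ have $h(v,j)=0$, and at least four further pixels have $h(v,j)=1$. By (6) their weights are $\asymp1$ and $\asymp\min\{1,\beta l\}$, respectively. Since $l\le L_{\mathbf s}$, we have $\min\{1,\beta l\}\gtrsim\beta l\sigma$. Therefore

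$$Z_v\lesssim\rho^{mq}\sigma^{m(d-q)}\min\Big\{1,\frac{\rho^2}{\beta l\sigma^3}\Big\}^2.$$

For every $x>0$ we have $\sum_{l\ge1}\beta\min\{1,x/(\beta l)\}^2\le2x$. Summing over units gives

$$\Lambda_{k\mathbf e_i}\lesssim T^{-3}\sum_{\rho\le1/k}\rho^3\,\widehat W(\rho)\sum_{\sigma\le1}\Big(\beta\rho^m\sigma^{m(d-1)-3}+\rho^{mq+2}\sigma^{m(d-q)-6}\Big),$$

where $\rho^2$ and $\sigma^2$ range over powers of two. Since $d\ge q+7$, all these geometric series converge, and they give the required bound.

*Lower bound.* Let $s_*$ be the largest power of two not exceeding $(1+k)^{-2}$. By (6), $\pi(o,v)\asymp1$ whenever $l_v\le L/2$. In both constructions below, $\sigma=1$ and $W\asymp\widehat W(1/k)$.

First take $s_i=s_*$, set the other coordinates to $1$, and use the one-vertex tree $(1,i)$. It is admissible and contributes $\asymp T^{-3}\widehat W(1/k)\,\beta k^{-m-3}$. If $s_*<2\beta$, then $k^{-mq-5}\lesssim\beta k^{-m-3}$ and we are done.

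If $s_*\ge2\beta$, take $s_j=s_*$ on the window of $q$ pixels centered at $i$, and $s_j=1$ elsewhere. Use the one-vertex trees $v=(l,i)$ with $2\le l\le\min\{L/2,s_*/\beta\}$. There are $\asymp s_*/\beta$ of them, since $L\ge T_0/\beta$, and they lie in layers at most $L_{\mathbf s}$. By (6), $\pi(v,j)\asymp1$ on the window and $\pi(v,j)\lesssim\beta l\le s_*$ outside it. Hence $y_v\asymp s_*$ and $\delta\asymp1$. Their total contribution to (14) is

$$\asymp T^{-3}\,\widehat W(1/k)\cdot s_*^{mq/2}\cdot\frac{s_*}{\beta}\cdot\beta s_*^{3/2}\asymp T^{-3}\,\widehat W(1/k)\,k^{-mq-5}.\qquad∎$$
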